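# A Universal Detection Threshold for Overlapping Communities in Sparse Networks and Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed membership vector autoregression takes its coefficients from a latent network in which each series has a Dirichlet vector of community memberships. We determine when the memberships can be estimated better than by chance if the network has bounded average degree. Suppose that every Dirichlet parameter is at least 2 and that their sum exceeds an absolute constant. Then the boundary is exactly the Kesten–Stigum threshold, for every number of communities, every symmetric connectivity matrix with equal expected degrees, and every degree. At or below the threshold no estimator succeeds, however long the panel. Above it, a polynomial-time algorithm succeeds with polylogarithmically many time points. For the planted partition model, the condition on the sum is unnecessary. The constant 2 is optimal. The results also hold when the network is observed directly.

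**Keywords:** Vector autoregression, Mixed membership model, Kesten–Stigum threshold, Reconstruction on trees

**JEL Codes:** C11, C32, C38

## 1 Introduction

Network models of panel data explain groups of co-moving series by communities in an unobserved graph of spillovers. Guðmundsson and Brownlees (2021) study disjoint communities. Xu (2026) lets them overlap by giving each series a Dirichlet membership vector. These papers, and Martin et al. (2026), give sufficient conditions for spectral clustering. With $N$ series, they require degrees of order at least $\log N$ and at least of order $N$ time points. They leave open a more basic question: for which networks does the panel contain any information about the memberships?

There is a natural candidate answer. Let $d$ be the average degree, $a$ the sum of the Dirichlet parameters, and $\theta$ the second largest eigenvalue modulus of the normalized connectivity matrix. Algorithms that count walks succeed when
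$$\mathrm{SNR}=\frac{d\,\theta^2}{(a+1)^2}>1 .$$
This is the Kesten–Stigum threshold. For disjoint communities it is often not the true boundary. The cases in which we know it has been proved exact involve at most four communities and a symmetric or nearly symmetric model.

We show that overlap changes this, and that the deciding quantity is the smallest Dirichlet parameter $\underline\alpha$. Once $a$ exceeds an absolute constant:

- If $\underline\alpha\ge 2a/(a+7)$, and in particular if $\underline\alpha\ge2$, the threshold is exact for every symmetric connectivity matrix with equal expected degrees, at every degree.
- If $\underline\alpha\le 2a/(a+10)$, it fails for some such matrix.

For the planted partition model with any number $K$ of communities, exactness at every degree holds whenever $a\ge2K-1$. Since $\theta\le1$, the threshold can be reached only if $d\ge(a+1)^2$. Our results cover the whole boundary, including its sparsest point.

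The proof does not pass to a large-degree Gaussian limit. Dirichlet conjugacy gives a differential inequality for the accuracy of the posterior mean as evidence accumulates. If recovery were possible at $\mathrm{SNR}\le1$, this inequality would force two pieces of evidence about a single community label to reinforce each other by a definite amount. We show that they cannot.

Three lines of earlier work are closest. The first concerns disjoint communities. The threshold is exact for two symmetric communities (Evans et al., 2000; Massoulié, 2014; Mossel, Neeman and Sly, 2015) and for nearly symmetric binary trees (Borgs et al., 2006). It is exact for three or four symmetric communities at large degree (Mossel, Sly and Sohn, 2022), and a recent preprint treats three at every degree (OpenAI, 2026). It can fail with five or more (Sly, 2011; Banks et al., 2016).

The second concerns mixed memberships (Airoldi et al., 2008). Hopkins and Steurer (2017) reach the threshold in polynomial time and conjecture that no efficient algorithm does better. We prove that no algorithm does better when $a\ge2K-1$. Our algorithm combines their method with a standard sparse regression, so the main contribution is the impossibility result.

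The third concerns diverging degrees, where the limits are described by variational formulas for Gaussian models (Deshpande, Abbe and Montanari, 2017; Lelarge and Miolane, 2019). Our proof that 2 is optimal uses that theory and the skewness criterion of Lesieur, Krzakala and Zdeborová (2017).

Sections 2 and 3 define the network and the panel. Section 4 gives the algorithm, Section 5 the theory and Section 6 the conclusion. All proofs are in the Appendix.

### 1.1 Notation

For $\vec\alpha\in(0,\infty)^K$ with $K\ge2$, put
$$a=\sum_k\alpha_k,\qquad b=a+1,\qquad \underline\alpha=\min_k\alpha_k,\qquad \mu=\vec\alpha/a .$$
Products and quotients of vectors in $\mathbb R^K$ are entrywise, and a prime denotes transposition. We use the inner product $\langle f,g\rangle=\sum_k\mu_kf_kg_k$, its norm $|f|$, and the subspace $H=\{f:\langle f,1\rangle=0\}$. For $v\in H$ we abbreviate $\langle v,x\rangle$ to $x_v$. The operator and Frobenius norms for this inner product are $\|\cdot\|$ and $\|\cdot\|_F$. Unless stated otherwise, $C$ is an absolute constant whose value may change.

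## 2 The Mixed Membership Model

Fix $\vec\alpha$, a lag order $p$ and a nonnegative $K\times K$ matrix $B$, and let $N\to\infty$.

**Definition 1.** Draw $\pi_1,\dots,\pi_N$ independently from $\mathrm{Dirichlet}(\vec\alpha)$. Given these vectors, draw independently
$$A_{l,ij}\sim\mathrm{Bernoulli}(\pi_i'B\pi_j/N),\qquad l\le p,\quad i\ne j,$$
and put $A_{l,ii}=0$.

This is the network of Xu (2026) in the bounded-degree scaling, with community roles drawn afresh for each potential link.

**Assumption 1.** $B$ is symmetric and $2pB\mu=d\cdot1$ for some $d>0$.

Thus every node has asymptotic expected degree $d$, counting all lags and both directions. If $B\mu$ is not constant, degrees alone carry information about the memberships.

The matrix $P=(2p/d)B\,\mathrm{diag}(\mu)$ is stochastic and self-adjoint for $\langle\cdot,\cdot\rangle$. Define
$$X_i=\sqrt b\,(\pi_i/\mu-1)\in H,\qquad \Lambda=b^{-1}P|_H,\qquad \lambda=\|\Lambda\|\le1/b .$$
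Then $X_i$ has mean zero and identity covariance on $H$, and
$$2p\,\pi_i'B\pi_j=d\,(1+\langle X_i,\Lambda X_j\rangle),\qquad \mathrm{SNR}=d\lambda^2 .$$

In the *planted partition model*, all $\alpha_k$ are equal and $B$ has one value on its diagonal and one value off it. Either value may be the larger.

## 3 Methodology

### 3.1 The vector autoregression

**Definition 2.** Form $W_l$ from $A_l$ by giving its links independent uniform weights from a fixed compact subinterval of $(0,\infty)$. Let $D_l$ be the diagonal matrix of weighted in-degrees plus out-degrees. Fix $\phi_l>0$ with $\sum_l\phi_l<1$. The panel $Y_1,\dots,Y_T$ is a stationary sample from
$$Y_t=\sum_{l=1}^p\Phi_lY_{t-l}+\epsilon_t,\qquad \Phi_l=\phi_lD_l^{-1/2}W_lD_l^{-1/2},$$
where isolated nodes have zero rows and columns. The innovations are independent $\mathcal N(0,\Sigma)$ vectors, independent of the network and memberships. The eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$.

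### 3.2 The recovery criterion

A positive fraction of nodes is isolated, so consistent estimation is impossible. The appropriate question is whether one can beat chance.

**Definition 3.** *Weak recovery* is possible if some $f\in H$ and some statistic $\hat\Psi\in[-1,1]$, possibly randomized, satisfy
$$\liminf_{N\to\infty}\mathbb E\big[\hat\Psi\,\langle f,X_1\rangle\langle f,X_2\rangle\big]>0 .$$
The data are *uninformative* if the conditional law of $(\pi_1,\pi_2)$ converges to its prior law in total variation, in probability.

Using a pair of nodes avoids the ambiguity of relabeling communities. Uninformative data rule out weak recovery.

## 4 Algorithm

### 4.1 Step 1

The first step recovers the links by a linear program of the type used by Han, Lu and Liu (2015). Let $\mathbf Y_t=(Y_{t-1}',\dots,Y_{t-p}')'$. Let $\hat\Gamma$ and $\hat\gamma_i$ be the sample means of $\mathbf Y_t\mathbf Y_t'$ and $\mathbf Y_tY_{t,i}$.

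For each $i$, minimize $\|\hat\Gamma\varphi-\hat\gamma_i\|_\infty$ subject to $\|\varphi\|_1\le\sqrt{\log N}$. Declare a link wherever the solution exceeds $(\log N)^{-3/2}$.

### 4.2 Step 2

The second step is the self-avoiding walk statistic of Hopkins and Steurer (2017), computed by color coding (Alon, Yuster and Zwick, 1995). Suppose $\mathrm{SNR}>1$ and put $L=2\lceil\log N/\log\mathrm{SNR}\rceil$. Let $\bar A_e$ count the recovered links on the unordered pair $e$.

Color the nodes independently and uniformly with $L+1$ colors, and repeat this $\lceil\exp(L+1)\rceil$ times. For a self-avoiding path $\omega$ of length $L$, take the fraction of colorings in which its nodes have distinct colors. Let $c_\omega$ be this fraction divided by its expectation. Compute
$$\Psi=N(d\lambda)^{-L}\sum_{\omega:1\to2}c_\omega\prod_{e\in\omega}(\bar A_e-d/N).$$
Dynamic programming over sets of colors does this in polynomial time. Output $\Psi/C_0$ clipped to $[-1,1]$, where $C_0$ is a large constant depending on the model.

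## 5 Theoretical Analysis

Assumption 1 holds throughout this section.

### 5.1 Population Analysis

Locally the network is a random tree. The root label $X$ has the law of $X_1$. A node with label $x$ has $\mathrm{Poisson}(d)$ children. Their labels $x^*$ are independent, with density $1+\langle x,\Lambda x^*\rangle$ relative to the prior. Let $m^{(R)}$ be the conditional mean of $X$ given the tree and all labels at depth at least $R$.

One generation of this tree is described by the following *message experiment*. Let $\nu$ be a finite measure on the compact set $\{u\in H:1+\sqrt b\,u\ge0\}$ with $\int u\,d\nu=0$, and let $\tau>0$. Given $X$, observe a Poisson process $\eta$ with intensity $\tau(1+\langle X,u\rangle)\,\nu(du)$. Put
$$m=\mathbb E[X\mid\eta],\qquad Q=\mathbb E[m\otimes m],\qquad S=\tau\int u\otimes u\,d\nu .$$
Both $Q$ and $S$ depend on $\tau$, and $0\preceq Q\preceq I$.

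**Lemma 1.**

1. *The laws of $m^{(R)}$ converge to a law $\mathcal M$. If $\nu$ is $d$ times the image of $\mathcal M$ under $\Lambda$, then $m$ has law $\mathcal M$ at $\tau=1$.*
2. *If $\mathcal M$ is the point mass at zero, then the network is uninformative, and so is a panel of any length.*

To study $\mathcal M$, consider adding one message $u$ to $\eta$. For a unit vector $v\in H$, define
$$y=1+m/\sqrt b,\qquad w=1+\sqrt b\,u,\qquad \rho=\langle y,w\rangle=1+\langle m,u\rangle,$$
$$F=\sqrt b\,\langle v,\;yw/\rho-y-w\rangle,\qquad \mathcal I_v=\tau\int\mathbb E[\rho F^2]\,d\nu .$$
Here $y>0$, so $\rho>0$. The vectors $y$ and $w$ are probability densities relative to $\mu$, and $yw/\rho$ combines them by Bayes' rule. The *interaction* $\mathcal I_v$ measures how far this combination is from addition.

**Lemma 2.** *In any message experiment, put*
$$z=\langle v,(Q-S+SQ)v\rangle,\qquad V=\tau\frac{d}{d\tau}\langle v,Qv\rangle-\langle(I-Q)v,S(I-Q)v\rangle .$$
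*Then $V\ge0$ and $(az+V)^2\le V\,\mathcal I_v$.*

Lemma 2 involves no approximation and no symmetry. From now on, $\nu$ is the measure in Lemma 1.

**Lemma 3.** *Suppose that $a\ge2$, that $\mathrm{SNR}\le1$, and that $\mathcal M$ is not the point mass at zero. Then there are $\tau\ge1$ and a unit vector $v$ such that $s:=\|S\|=\|Q\|\in(0,1]$ and*
$$\mathcal I_v\ge\frac{(a+2)^2}{2}\,s^2+\Big(\frac{a^2}{4}-1\Big)s^3 .$$

Information below the threshold therefore requires a large interaction.

### 5.2 Bounds on the Interaction

**Lemma 4.** *In the planted partition model, $\mathcal I_v\le b(K+1)\|S\|\,\|Q\|$.*

Lemma 4 follows from a rearrangement inequality. For general models we use instead the fact that the messages are themselves Dirichlet posterior means. Controlling higher moments of such messages is an idea of Sly (2011). Here the constants must be independent of $K$, $B$ and $d$.

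**Lemma 5.** *Suppose that $a$ exceeds a sufficiently large absolute constant, that $\underline\alpha\ge1$, and that $\mathrm{SNR}\le1$. If $\tau\ge1$ and $s=\|S\|\in(0,1]$, then every unit vector $v$ satisfies*
$$\mathcal I_v\le b\,(a/\underline\alpha-2)\,s\,\|Q\|+Ca^{3/2}s^3 .$$

For large $a$, the remainder $Ca^{3/2}s^3$ is smaller than the cubic term in Lemma 3 at every value of $s$.

### 5.3 The Threshold

Let $a_*\ge7$ be a sufficiently large absolute constant.

**Assumption 2.** At least one of the following holds:

1. $a\ge a_*$ and $\underline\alpha\ge2a/(a+7)$;
2. the model is a planted partition model and $a\ge2K-1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *If $\mathrm{SNR}\le1$, the network is uninformative, and so is the panel for every $T$.*
2. *If $\mathrm{SNR}>1$ and $T\ge(\log N)^{10}$, the algorithm of Section 4 achieves weak recovery in polynomial time.*

Part 1 applies to any data generated from the network and independent noise, including nonlinear or non-Gaussian dynamics. Its proof also applies to a single undirected graph, which has the same local tree. Part 2 does not use Assumption 2.

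**Theorem 2.** *If $\underline\alpha\le2a/(a+10)$, there is a matrix $B$ satisfying Assumption 1 with $\mathrm{SNR}<1$ for which weak recovery is possible whenever $T\ge(\log N)^{10}$.*

Any fixed $\underline\alpha<2$ meets this condition for large $a$. A single sufficiently rare community therefore destroys universality, and 2 cannot be replaced by a smaller constant. The estimator in Theorem 2 is not claimed to be efficient.

## 6 Conclusion

With enough overlap, one eigenvalue decides whether memberships can be learned from a sparse network autoregression. Neither a longer panel nor unlimited computation moves that boundary.

Some cases remain open. We have not computed $a_*$, and Theorem 1 does not cover general matrices when $a<a_*$. The two conditions on $\underline\alpha$ leave a window of width less than $6/a$. We also do not treat nonsymmetric $B$ or the best attainable accuracy above the threshold.

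## References

Airoldi, E., D. Blei, S. Fienberg and E. Xing. 2008. "Mixed membership stochastic blockmodels." *Journal of Machine Learning Research* 9.

Alon, N., R. Yuster and U. Zwick. 1995. "Color-coding." *Journal of the ACM* 42.

Banks, J., C. Moore, J. Neeman and P. Netrapalli. 2016. "Information-theoretic thresholds for community detection in sparse networks." *COLT*.

Borgs, C., J. Chayes, E. Mossel and S. Roch. 2006. "The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels." *FOCS*.

Deshpande, Y., E. Abbe and A. Montanari. 2017. "Asymptotic mutual information for the balanced binary stochastic block model." *Information and Inference* 6.

Evans, W., C. Kenyon, Y. Peres and L. Schulman. 2000. "Broadcasting on trees and the Ising model." *Annals of Applied Probability* 10.

Guðmundsson, G. S. and C. Brownlees. 2021. "Detecting groups in large vector autoregressions." *Journal of Econometrics* 225.

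Guo, D., Y. Wu, S. Shamai and S. Verdú. 2011. "Estimation in Gaussian noise: Properties of the minimum mean-square error." *IEEE Transactions on Information Theory* 57.

Han, F., H. Lu and H. Liu. 2015. "A direct estimation of high dimensional stationary vector autoregressions." *Journal of Machine Learning Research* 16.

Hopkins, S. and D. Steurer. 2017. "Bayesian estimation from few samples: Community detection and related problems." arXiv:1710.00264.

Lelarge, M. and L. Miolane. 2019. "Fundamental limits of symmetric low-rank matrix estimation." *Probability Theory and Related Fields* 173.

Lesieur, T., F. Krzakala and L. Zdeborová. 2017. "Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications." arXiv:1701.00858.

Martin, B., J. Agterberg, M. Cucuringu, A. Luati and F. Sanna Passino. 2026. "Spectral clustering of network time series via the sample covariance matrix." arXiv:2608.02922.

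Massoulié, L. 2014. "Community detection thresholds and the weak Ramanujan property." *STOC*.

Mossel, E., J. Neeman and A. Sly. 2015. "Reconstruction and estimation in the planted partition model." *Probability Theory and Related Fields* 162.

Mossel, E., A. Sly and Y. Sohn. 2022. "Exact phase transitions for stochastic block models and reconstruction on trees." arXiv:2212.03362.

OpenAI. 2026. "The exact reconstruction threshold for the three-state symmetric channel." Preprint, github.com/openai/math.

Sly, A. 2011. "Reconstruction for the Potts model." *Annals of Probability* 39.

Xu, S. 2026. "Overlapping community detection in mixed membership vector autoregression." Working paper, University of Mannheim.

## Appendix A. Proof of Results

We first record the basic rules of the message experiment. Note that $1+\langle X,u\rangle=\pi'w$. Since $\int u\,d\nu=0$, the law of $\eta=\{u_1,\dots,u_n\}$ has density $\mathbb E_\pi\prod_j\pi'w_j$ relative to a Poisson process of intensity $\tau\nu$. Moreover,
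$$m(\eta)=\frac{\mathbb E_\pi\big[X\prod_j\pi'w_j\big]}{\mathbb E_\pi\prod_j\pi'w_j}.\tag{1}$$
This function is continuous in the messages and does not depend on $\tau$.

Adding a message $u$ multiplies the density by $\rho$. Write $[\![\chi]\!]=\tau\int\mathbb E[\rho\,\chi(\eta,u)]\,d\nu$. The Poisson series gives
$$\mathbb E\sum_j\chi(\eta-u_j,u_j)=[\![\chi]\!],\qquad
\frac{d}{d\tau}\mathbb E\chi(\eta)=\int\mathbb E\big[\rho\,\chi(\eta+u)-\chi(\eta)\big]\,d\nu .\tag{2}$$

**Proof of Lemma 1.** The sequence $m^{(R)}$ is a bounded reverse martingale, so it converges. Given $X$, the data below a child have likelihood ratio $1+\langle X,\Lambda m^*\rangle$ relative to their unconditional law, where $m^*$ is the child's own posterior mean. The messages $\Lambda m^*$ are therefore sufficient. They form the message experiment with $\tau=1$ and $\nu=d\,\mathrm{Law}(\Lambda m^{(R-1)})$. Continuity of (1) and dominated convergence in the Poisson series prove part 1.

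Suppose $\mathcal M$ is the point mass at zero. The root's posterior density is proportional to $\prod_j(1+\langle X,\Lambda m_j^{(R-1)}\rangle)$. As $R\to\infty$, this tends to 1 uniformly in $X$, in probability.

We pass to the graph as in Mossel, Neeman and Sly (2015). Fix $R$ and explore outward from node 1, ignoring lags and directions. Unexplored labels remain independent, with density $1+O_p(1/N)$ relative to the prior. Hence the labeled ball of radius $R$ converges in total variation to the tree.

Let $U$ be the set of nodes at distance less than $R$. Condition on the network and all labels outside $U$. The posterior density of the labels in $U$ is proportional to the tree likelihood times a factor from absent links. Uniformly in these labels, that factor is
$$\exp\Big\{-2p\sum_{i\in U}\pi_i'B\bar\pi+O_p(1/N)\Big\},\qquad \bar\pi=\frac1N\sum_{j\notin U}\pi_j\to\mu .$$
By Assumption 1 it equals $e^{-d|U|}(1+o_p(1))$. The posterior of $\pi_1$ is therefore asymptotically the tree posterior.

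Node 2 lies outside $U$ with probability tending to one. Let $N\to\infty$ and then $R\to\infty$. By convexity of total variation, the law of $\pi_1$ given the network and $\pi_2$ tends to the prior. So does the law of $\pi_2$ given the network, by symmetry. Thus the network is uninformative. The panel is independent of the memberships given the network, so it is uninformative too. □

**Proof of Lemma 2.** Given $\eta$, introduce roles $Z_1,\dots,Z_n\in\{1,\dots,K\}$ so that $(\pi,Z)$ has law proportional to
$$\mathrm{Dirichlet}(d\pi)\prod_j\pi(Z_j)\,w_j(Z_j).$$
The marginal law of $\pi$ is its posterior. Given the roles, $\pi$ is Dirichlet with parameter $\vec\alpha$ plus the role counts. Since $\vec\alpha'v=0$ and $X_v=\sqrt b\,\pi'v$,
$$(a+n)\,m_v(\eta)=\sqrt b\sum_j\mathbb E[v(Z_j)\mid\eta]=\sum_jh(\eta-u_j,u_j),\tag{3}$$
where $h(\eta,u)=\sqrt b\,\langle v,yw\rangle/\rho$.

Put $\Delta=m_v(\eta+u)-m_v(\eta)$. Direct calculation gives
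$$\rho\Delta=\langle v,\mathrm{Cov}(X\mid\eta)\,u\rangle,\qquad
\rho(h-m_v)=bu_v+\sqrt b\,\langle v,mu\rangle-m_v\langle m,u\rangle .\tag{4}$$
Both expressions are linear in $u$, so both integrate to zero against $\nu$. The second formula in (2), applied to $m_v^2$, now gives
$$\tau\frac{d}{d\tau}\langle v,Qv\rangle=[\![\Delta^2]\!].$$
Subtract $nm_v$ from (3), multiply by $m_v$, and use the first formula in (2):
$$a\langle v,Qv\rangle=[\![(h-m_v-\Delta)(m_v+\Delta)]\!]=[\![(h-m_v)\Delta]\!]-[\![\Delta^2]\!].\tag{5}$$

For fixed $u$, taking expectations gives
$$\mathbb E\rho=1,\qquad \mathbb E[\rho\Delta]=\langle(I-Q)v,u\rangle,\qquad \mathbb E[\rho(h-m_v)]=\langle(bI-Q)v,u\rangle .$$
Let $G=\Delta-\langle(I-Q)v,u\rangle$. Then $[\![G^2]\!]=V$ and $[\![Gu_v]\!]=0$. Since $F=h-m_v-bu_v$, equation (5) yields
$$[\![FG]\!]=a\langle v,Qv\rangle+[\![\Delta^2]\!]-\langle(bI-Q)v,S(I-Q)v\rangle=az+V .$$
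Finally $[\![F^2]\!]=\mathcal I_v$, and the Cauchy–Schwarz inequality completes the proof. □

**Proof of Lemma 3.** Let $s_1$ be the value of $\|S\|$ at $\tau=1$. It is positive, since otherwise all messages vanish and $m=0$. At $\tau=1$ we have $S=d\Lambda Q\Lambda$, so $s_1\le\|Q\|$.

Because $\|Q\|\le1$, there is a largest $\tau\ge1$ with $\|Q\|\ge\tau s_1$. At this value, $\|Q\|=\tau s_1=s\le1$. Choose a unit vector with $Qv=sv$. Maximality of $\tau$ implies $\tau\frac{d}{d\tau}\langle v,Qv\rangle\le s$.

With $\sigma=\langle v,Sv\rangle\le s$, we obtain
$$z=s-\sigma(1-s)\ge s^2,\qquad V\le s-\sigma(1-s)^2\le(2-s)z .$$
Lemma 2 forces $V>0$. The function $(az+V)^2/V$ decreases on $0<V\le az$, and $2-s\le a$. Therefore
$$\mathcal I_v\ge s^2\,\frac{(a+2-s)^2}{2-s}=s^2\Big[\frac{(a+2)^2}{2}+\frac{a^2s}{2(2-s)}-s\Big],$$
which implies the claim. □

**Proof of Lemma 4.** Fix $y$ and $w$, and let $w^g$ be a uniformly random permutation of $w$. Write $\rho_g=\langle y,w^g\rangle$. We claim that
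$$\mathbb E_g\frac{\langle y^2,(w^g)^2\rangle}{\rho_g}\le|y|^2|w|^2 .\tag{6}$$

Suppose $y_i\ge y_k$. Pair each arrangement with the one that swaps its entries at $i$ and $k$. The arrangement with the larger entry at $i$ has the larger $\rho_g$. Hence the numbers $c_k=\mathbb E_g[(w^g_k)^2/\rho_g]$ are ordered oppositely to the $y_k$. Chebyshev's association inequality, with probability weights $y_k/K$, gives
$$\langle y^2,c\rangle\le|y|^2\langle y,c\rangle .$$
Permuting $y$ instead of $w$ shows that $\langle y,c\rangle=\langle w^2,\tilde c\rangle$, where $\tilde c_k=\mathbb E_g[y^g_k/\langle y^g,w\rangle]$. The same argument bounds this by $|w|^2\langle w,\tilde c\rangle=|w|^2$. This proves (6).

Put $x_1=y-1$, $x_2=w^g-1$ and $x_{12}=yw^g/\rho_g-1$. Inequality (6) and direct averaging give
$$\mathbb E_g\rho_g|x_{12}|^2\le|x_1|^2+|x_2|^2+|x_1|^2|x_2|^2,$$
$$\mathbb E_g\rho_g\langle x_{12},x_1+x_2\rangle=|x_1|^2+|x_2|^2,$$
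$$\mathbb E_g\rho_g|x_1+x_2|^2=|x_1|^2+|x_2|^2+\frac{2|x_1|^2|x_2|^2}{K-1}.$$
Since $|x_1||x_2|=|m||u|$, it follows that
$$\mathbb E_g\rho_g|x_{12}-x_1-x_2|^2\le\frac{K+1}{K-1}\,|m|^2|u|^2 .$$

In the planted partition model, $\nu$ and the law of $m$ are permutation invariant. A permutation-invariant quadratic form on $H$ is a multiple of $|v|^2$, so $\mathcal I_v$ is the same for all unit vectors. Summing over an orthonormal basis gives
$$(K-1)\,\mathcal I_v\le b\,\frac{K+1}{K-1}\,\mathrm{tr}\,Q\;\mathrm{tr}\,S .$$
Bounding each trace by $K-1$ times the operator norm proves the lemma. □

**Proof of Lemma 5.** Write $s=\tau s_1$ and let $\tau$ range over $[1,1/s_1]$. All bounds below are uniform in $\tau$ and in the unit vector $v$.

Since $\underline\alpha\ge1$, we have $K\le a$ and $\sum_kv_k^2\le a/\underline\alpha\le a$. The law of $X$ is log-concave with identity covariance, so Borell's lemma gives $\mathbb E|X_v|^j\le C$ for $j\le18$. We repeatedly use a consequence of Minkowski's inequality: for any random vector $x$, linear map $M$ and $j\ge2$,
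$$\big\|\,|Mx|\,\big\|_{L^j}\le\|M\|_F\sup_{|f|=1}\|x_f\|_{L^j}.\tag{7}$$

*Step 1: sixth moments.* In (3), condition first on $(\pi,\eta)$. This gives $m_v=\mathbb E[\sum_j\xi(u_j)\mid\eta]$, where
$$\xi(u)=\frac{\sqrt b}{a}\Big(\frac{\pi'(vw)}{\pi'w}-\pi'v\Big)=\frac{\langle\zeta,u\rangle}{\pi'w},\qquad
\zeta=\frac{bv+\sqrt b\,vX-X_vX}{a}.$$
We have $|\xi|\le2\sqrt{ab}/a\le3$. By (7), $\mathbb E|\zeta|^6\le C$.

Given $X$, the sum $\sum_j\xi(u_j)$ is compound Poisson with cumulants $\kappa_j=\tau\int(\pi'w)\,\xi^j\,d\nu$, and $\kappa_1=0$. By Cauchy–Schwarz, its sixth moment satisfies
$$\kappa_6+15\kappa_4\kappa_2+10\kappa_3^2+15\kappa_2^3\le C(\kappa_6+\kappa_2^3).$$
Separating the cases $\pi'w\ge1/2$ and $\pi'w<1/2$ gives
$$(\pi'w)\,\xi^j\le C\langle\zeta,u\rangle^j+C\langle X,u\rangle^6,\qquad j=2,6.$$
Put $\varepsilon=a^3\sup_{|f|=1}\tau\int u_f^6\,d\nu$. Since $\mathbb E|X|^{18}\le Ca^9$, Jensen's inequality yields
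$$\mathbb Em_v^6\le C(s^3+\varepsilon+\varepsilon^3).\tag{8}$$

Let $M_6=\sup_v\mathbb Em_v^6$ at $\tau=1$. Jensen's inequality also gives $M_6\le C$. The fixed-point property, with $d\lambda^2\le1$ and $\lambda\le1/a$, gives
$$\varepsilon\le a^3\tau d\lambda^6M_6\le\tau M_6/a .$$
At $\tau=1$, (8) becomes $M_6\le Cs_1^3+CM_6/a$. For large $a$ this implies $M_6\le Cs_1^3$. Returning to general $\tau\ge1$, we conclude that
$$\mathbb E|m_v|^j\le Cs^{j/2},\qquad \tau\int|u_v|^j\,d\nu\le Ca^{2-j}s^{j/2},\qquad 2\le j\le6 .\tag{9}$$

*Step 2: removing the denominator.* By (4), $\rho F=J=J_0-J_1-J_2$, where
$$J_0=\sqrt b\,\langle Mm,u\rangle,\qquad J_1=m_v\langle m,u\rangle,\qquad J_2=b\,u_v\langle m,u\rangle .$$
Here $M:H\to H$ is multiplication by $v$ followed by projection onto $H$. On $\mathbb R1\oplus H$, multiplication by $v$ has diagonal blocks $0$ and $M$, and both off-diagonal blocks have norm one. Therefore
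$$\|M\|_F^2=\sum_kv_k^2-2\le a/\underline\alpha-2 .$$

Let $\|\cdot\|_j$ denote the $L^j$ norm for the measure $\mathrm{Law}(m)\otimes\tau\nu$. Then
$$\|J_0\|_2^2=b\,\mathrm{tr}(MQMS)\le b\,(a/\underline\alpha-2)\,s\,\|Q\| .\tag{10}$$
From (7) and (9) we also obtain
$$\|J_0\|_4^4\le Cs^2\,\mathbb E|Mm|^4\le Ca^2s^4,\qquad \|J_1\|_2^2\le s\,\mathbb E[|m|^2m_v^2]\le Cas^3,$$
$$\|J_2\|_2^2\le b^2\|Q\|\,\tau\!\int|u|^2u_v^2\,d\nu\le Cas^3,$$
$$\|\rho-1\|_2^2=\mathrm{tr}(QS)\le Cas^2,\qquad \|\rho-1\|_6^6\le Ca^{-4}s^3\,\mathbb E|m|^6\le Cs^6/a .$$

If $\rho\ge1/2$, then $1/\rho\le1+2(1-\rho)_+$ and $(1-\rho)_+\le1/2$. If $\rho<1/2$, we use instead $|F|\le3\sqrt{ab}$. In both cases,
$$\rho F^2\le J^2+6J_0^2|\rho-1|+3J_1^2+3J_2^2+Ca^2(\rho-1)^6 .$$
Integrate, and bound the second term by $6\|J_0\|_4^2\|\rho-1\|_2$. This gives
$$\mathcal I_v\le\|J\|_2^2+Ca^{3/2}s^3\le Ca^2s^2 .\tag{11}$$

*Step 3: third moments.* We first show that
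$$e:=\langle v,(Q-S)v\rangle\le C_1s^2$$
for a large absolute constant $C_1>1$. The inequality is strict at $s=1$. If it fails somewhere, take the largest $\tau<1/s_1$ with $e=C_1s^2$. At that point $\tau\,de/d\tau\le2C_1s^2$. Since $|\langle Sv,Qv\rangle|\le Cs^2$, we have
$$z\ge(C_1-C)s^2,\qquad V\le(2C_1+C)s^2 .$$
Lemma 2 and (11) then give $C_1-C\le C\sqrt{2C_1+C}$, which is false for large $C_1$.

Now let $U=\sum_j\langle v,u_j\rangle$. Given $X$, its cumulants are
$$\tilde\kappa_j=\tau\int u_v^j\,(1+\langle X,u\rangle)\,d\nu .$$
In particular $\tilde\kappa_1=\langle X,Sv\rangle$. Hence $\mathbb E[m_vU]=\langle v,Sv\rangle$ and $\mathbb EU^2=\langle v,Sv\rangle+|Sv|^2$, so
$$\mathbb E(m_v-U)^2=e+|Sv|^2\le Cs^2 .$$

Each $\tilde\kappa_j$ is affine in $X$. By (9) and Hölder's inequality, its $L^4$ norm is at most $Cs$ for $j=1$ and $Cs^{j/2}$ for $2\le j\le4$. Consequently $\mathbb EU^4\le Cs^2$ and
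$$\Big|\mathbb EU^3-\tau\int u_v^3\,d\nu\Big|=\big|\mathbb E[3\tilde\kappa_1\tilde\kappa_2+\tilde\kappa_1^3]\big|\le Cs^2 .$$
Apply Cauchy–Schwarz to $m_v^3-U^3=(m_v-U)(m_v^2+m_vU+U^2)$. We obtain
$$|\mathbb Em_v^3|\le\Big|\tau\int u_v^3\,d\nu\Big|+Cs^2 .$$

Let $M_3=\sup_v|\mathbb Em_v^3|$ at $\tau=1$. The fixed-point property bounds the integral term by $\tau d\lambda^3M_3\le\tau M_3/a$. Taking $\tau=1$ gives $M_3\le Cs_1^2$. Thus, for every $\tau$ in our range,
$$|\mathbb Em_v^3|\le Cs^2,\qquad \Big|\tau\int u_v^3\,d\nu\Big|\le Cs^2/a .\tag{12}$$
By polarization, the same bounds hold for mixed third moments in any three unit directions.

*Step 4: the cross terms.* The singular values of each of $SM$ and $QM$ sum to at most $Cs\sqrt K\,\|M\|_F\le Cas$. Expand these operators in singular vectors and apply (12):
$$\Big|\int J_0J_1\Big|=\sqrt b\,\big|\mathbb E[\langle m,SMm\rangle\,m_v]\big|\le Ca^{3/2}s^3,$$
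$$\Big|\int J_0J_2\Big|=b^{3/2}\Big|\tau\int\langle u,QMu\rangle\,u_v\,d\nu\Big|\le Ca^{3/2}s^3 .$$
Hence $\|J\|_2^2\le\|J_0\|_2^2+Ca^{3/2}s^3$. Together with (10) and the first inequality of (11), this proves the lemma. □

**Proof of Theorem 1, part 1.** By Lemma 1, it suffices to show that $\mathcal M$ is the point mass at zero. Otherwise take $\tau$, $v$ and $s$ from Lemma 3. Note that $b(a+3)\le(a+2)^2$.

Under the first alternative of Assumption 2, $\underline\alpha\ge1$ and $a/\underline\alpha-2\le(a+3)/2$. Lemma 5 gives
$$\mathcal I_v\le\frac{(a+2)^2}{2}s^2+Ca^{3/2}s^3 .$$
This contradicts Lemma 3 once $a_*$ is large enough.

Under the second alternative, $a\ge3$ and $K+1\le(a+3)/2$. Lemma 4 gives $\mathcal I_v\le(a+2)^2s^2/2$, again contradicting Lemma 3. □

In the remaining two proofs, constants may depend on the model but not on $N$.

**Proof of Theorem 1, part 2.** *Recovery of the links.* With probability tending to one, all degrees are at most $\log N$. Condition on such a weighted network.

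Cauchy–Schwarz shows that the spectral norm of $\Phi_l$ is at most $\phi_l$. The spectral density of the panel is therefore bounded above and below. In particular, $\Gamma=\mathbb E\mathbf Y_t\mathbf Y_t'\succeq cI$. By the Hanson–Wright inequality, with probability tending to one, every entry of $\hat\Gamma$ and of each $\hat\gamma_i$ is within $\delta=C\sqrt{\log N/T}$ of its mean.

Row $\varphi_i$ of $(\Phi_1,\dots,\Phi_p)$ has Euclidean norm at most one and at most $\log N$ nonzero entries. It is therefore feasible in Step 1 of the algorithm, and it satisfies $\Gamma\varphi_i=\mathbb E\hat\gamma_i$. It follows that the minimizer $\hat\varphi_i$ obeys
$$\|\Gamma(\hat\varphi_i-\varphi_i)\|_\infty\le C\delta\sqrt{\log N},\qquad
\|\hat\varphi_i-\varphi_i\|_2^2\le C\delta\log N\le C(\log N)^{-7/2}.$$
Each nonzero entry of $\varphi_i$ is at least $c/\log N$. Thus Step 1 recovers the network exactly with probability tending to one.

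*The walk statistic.* Compute $\Psi$ from the true network. Let $f$ be a unit eigenvector of $\Lambda$ with eigenvalue $\pm\lambda$. For $e=\{i,j\}$ and $\xi_e=\bar A_e-d/N$,
$$\mathbb E[\xi_e\mid X]=\frac dN\langle X_i,\Lambda X_j\rangle,\qquad
\mathbb E[\xi_e^2\mid X]\le\frac dN\big(1+\langle X_i,\Lambda X_j\rangle+C/N\big).$$
Since $L$ is even, integrating along each path gives $\mathbb E[\Psi\langle f,X_1\rangle\langle f,X_2\rangle]\to1$.

A path has distinct colors with probability at least $\exp(-L-1)$, so $0\le\mathbb Ec_\omega c_{\tilde\omega}\le2$. Suppose the intersection of $\omega$ and $\tilde\omega$ has $h$ edges and $k+1$ components, counting isolated nodes. Their union has $2L-h-k-1$ nodes other than 1 and 2. It consists of these shared components and $2k$ unshared segments.

Integrate the interior labels of each segment. A shared segment of length $j$ contributes at most $C(d/N)^j$. An unshared one contributes at most $C(d\lambda/N)^j$ in absolute value. Each intersection pattern therefore contributes at most
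$$C^{k+1}N^{1-k}\,\mathrm{SNR}^{-h}$$
to $\mathbb E\Psi^2$. There are three cases.

- If $k=0$, the paths coincide and $h=L$. The contribution is $O(1/N)$.
- If $k=1$, there are at most $h+1$ patterns for each $h$. Their total is bounded.
- If $k\ge2$, a pattern is specified by the length, two positions and orientation of each component. There are at most $(2(L+1)^3)^{k+1}$ patterns, and the total over $k\ge2$ is $o(1)$.

Thus $\mathbb E\Psi^2\le C$. Clipping $\Psi$ at $\pm C_0$ changes its expected product with $\langle f,X_1\rangle\langle f,X_2\rangle$ by at most $C/C_0$. The clipped statistic is bounded, so replacing the true network by the recovered one costs $o(1)$. □

**Proof of Theorem 2.** Let $f$ be the standardized indicator of a community with parameter $\underline\alpha$. Then $x_i=\langle f,X_i\rangle$ is a standardized $\mathrm{Beta}(\underline\alpha,a-\underline\alpha)$ variable, and
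$$(\mathbb Ex^3)^2=\frac{4b}{(a+2)^2}\Big(\frac a{\underline\alpha}+\frac a{a-\underline\alpha}-4\Big)>\frac{2(a+1)(a+4)}{(a+2)^2}>2 .$$

We use two published facts, valid for a bounded variable $x$ with mean zero and variance one. Let $\psi(s)$ be the relative entropy of $\sqrt s\,x+Z$ with respect to $Z$, where $Z$ is an independent standard Gaussian.

- The low-signal expansion of Guo et al. (2011) gives
$$\psi(s)=\frac{s^2}{4}+\frac{(\mathbb Ex^3)^2-2}{12}\,s^3+o(s^3).$$
- Consider the array $(\sqrt{r/N}\,x_ix_j+Z_{ij})_{i<j}$ with independent standard Gaussian noise. Lelarge and Miolane (2019) prove that its relative entropy with respect to the noise alone is
$$N\sup_{s\ge0}\Big\{\psi(s)-\frac{s^2}{4r}\Big\}+o(N).$$

The supremum is positive at $r=1$, and hence at some $r<1$. Fix such an $r$. For small $\lambda>0$, set
$$d=r/\lambda^2,\qquad B=\frac d{2p}\big(11'+b\lambda ff'\big).$$
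This matrix is nonnegative, satisfies Assumption 1, and has $\mathrm{SNR}=r$. Each link has probability $\delta(1+\lambda x_ix_j)$, where $\delta=d/(2pN)$.

Split each Gaussian observation into $2p$ independent ones of the form $\sqrt{\delta\lambda^2}\,x_ix_j+Z$. By sufficiency, this preserves the relative entropy. Replace these observations one at a time by link indicators, with reference law $\mathrm{Bernoulli}(\delta)$.

At each replacement, let $g$ be the conditional mean of $x_ix_j$ given all other observations. By the chain rule, the Gaussian observation contributes
$$\tfrac12\delta\lambda^2\big(\mathbb Eg^2+o(1)\big),$$
and the link indicator contributes
$$\tfrac12\delta\lambda^2\big(\mathbb Eg^2+O(\lambda)+o(1)\big).$$
These expansions are uniform because $x$ is bounded, and the constant in $O(\lambda)$ depends only on its law. The $pN(N-1)$ replacements therefore change the relative entropy by $O(\lambda N)+o(N)$. For a sufficiently small fixed $\lambda$, the network has relative entropy at least $cN$.

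On the other hand, apply the chain rule to the links and bound each term by its $\chi^2$ divergence. Jensen's inequality and exchangeability then bound the relative entropy by
$$\frac{rN}{2(1-\delta)}\;\mathbb E\big[\mathbb E[x_1x_2\mid A]^2\big].$$
Thus $\mathbb E\big|\mathbb E[x_1x_2\mid A]\big|$ stays bounded away from zero. The sign of this conditional mean achieves weak recovery from the network. Evaluating it on the output of Step 1 gives weak recovery from the panel. □
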